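\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{On the Almost Sure Convergence of Nested Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested Monte Carlo estimates an expectation whose integrand depends on a second
expectation. Rainforth, Cornish, Yang and Wood stated that it converges almost surely,
for suitable outer sample sizes, whenever the approximate integrand converges in mean.
Their argument applies the strong law of large numbers twice and has a gap, and its later
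revision allows a small probability of failure. We prove the original statement from one
elementary inequality, without invoking any law of large numbers. The proof also says how
many outer samples suffice. We include short proofs of their two companion results, on the
mean squared error and on bias.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantities such as an expected information gain or the risk of a portfolio involve a
nonlinear function of one expectation inside another. Replacing both expectations by
sample averages gives the nested Monte Carlo (NMC) estimator. Its summands are generally
biased, and their distribution changes with the inner sample size, so its consistency
needs an argument.

The error of such estimators has been studied in the simulation literature
\cite{andradottir2016,gordy2010,hong2009}. Almost sure results include strong laws for
multilevel versions with a Lipschitz outer function \cite{giorgi2016}, and an iterated
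limit in experimental design \cite{zhu2026}. Rainforth, Cornish, Yang and Wood
\cite[Theorem~1]{rainforth2016} stated a consistency theorem that needs neither smoothness
nor second moments: if the approximate integrand converges in $L^1$, then NMC converges
almost surely along some schedule of sample sizes. This is the theorem we are chiefly
concerned with.

Their argument compares NMC with an ideal estimator that knows the inner expectation. It
applies the strong law to each of the two resulting errors, extracts a schedule for each,
and merges the schedules. The extraction is not valid as written
(Remark~\ref{rem:gap}). The subsequent treatment by Rainforth et al.\
\cite[Theorem~2]{rainforth2018}, which is the closest result we know of, adds Egorov's
theorem and reaches a weaker conclusion: for each $\delta>0$, a schedule depending on
$\delta$ gives convergence outside an event of probability less than $\delta$.

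We obtain the original conclusion by comparing the estimator with \emph{its own mean}. The
bias is then a deterministic number that tends to zero by hypothesis. Only one random
error remains, and its expected size can be made summable. This removes the ideal
estimator, both uses of the strong law, the second schedule, Egorov's theorem and the
exceptional events.

The ingredients are classical. Viewing NMC at a fixed inner sample size as ordinary Monte
Carlo for a biased target appears as informal motivation in
\cite[Section~3]{rainforth2018}. Our inequality is the truncation estimate from textbook
proofs of the weak law, and summability is the usual route to almost sure convergence; see
\cite[Chapter~2]{durrett2010}. A related centring argument for bounded triangular arrays,
using Hoeffding's inequality and the Borel--Cantelli lemma, is given in
\cite[Lemma~24]{mcclean2024}. Our contribution is to observe that these simple tools give
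the full theorem in a few lines.

\section{Problem Formulation}
\label{sec:prob-form}

We keep the notation of \cite{rainforth2016}. Let
$\phi\colon\mathcal{Y}\times\mathcal{Z}\to\Phi\subseteq\real^{D_\phi}$ and
$f\colon\mathcal{Y}\times\Phi\to\real^{D_f}$ be measurable, and write $|\cdot|$ for the
Euclidean norm. The target is
\begin{equation}
I=\E_{y\sim p(y)}\left[f(y,\gamma(y))\right],
\qquad
\gamma(y)=\E_{z\sim p(z|y)}\left[\phi(y,z)\right].
\end{equation}
This includes the case where $p(z|y)$ does not depend on $y$. The NMC estimator is
\begin{equation}
I_{N,M}=\frac1N\sum_{n=1}^N f(y_n,(\hg_M)_n),
\qquad
(\hg_M)_n=\frac1M\sum_{m=1}^M\phi(y_n,z_{n,m}).
\end{equation}
Here the blocks $(y_n,z_{n,1},\dots,z_{n,M})$ are independent over $n$, with
$y_n\sim p(y)$, and given $y_n$ the $z_{n,m}$ are independent draws from $p(z|y_n)$. As
these definitions require, the expectations giving $\gamma$ and $I$ converge absolutely,
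and $\Phi$ contains the values of $\gamma$ and of the inner averages. We assume nothing
about the dependence between different values of $M$, so samples may be reused or redrawn.

Section~\ref{sec:convergence} states the consistency theorem and the convergence rate, and
Section~\ref{sec:bias} treats bias. The three proofs are independent of one another and
appear in full in Appendices~\ref{app:as}--\ref{app:bias}.

\section{Convergence of the Nested Estimator}
\label{sec:convergence}

For fixed $M$, the estimator $I_{N,M}$ is an average of $N$ i.i.d.\ terms, so its mean
$\mu_M$ does not depend on $N$. In the decomposition
\[
I_{N,M}-I=(I_{N,M}-\mu_M)+(\mu_M-I),
\]
we control the first term by choosing $N$. The second is controlled by the error of a
single summand,
\[
(\epsilon_M)_n=\left|f(y_n,(\hg_M)_n)-f(y_n,\gamma(y_n))\right|.
\]

\begin{theorem}[{stated in \cite[Theorem~1]{rainforth2016}}]
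\label{the:as}
Suppose that $\E[(\epsilon_M)_1]\to0$ as $M\to\infty$. Then there is a deterministic
$\tau\colon\N\to\N$ for which $I_{\tau(M),M}\to I$ almost surely as $M\to\infty$.
\end{theorem}

\begin{remark}
\label{rem:schedule}
The proof shows that any $\tau$ with $\tau(M)\ge M^4a_M^2$ for all large $M$ will do,
where $a_M>0$ is a level at which $X_1=f(y_1,(\hg_M)_1)$ satisfies
$\E[|X_1|\ind\{|X_1|>a_M\}]\le M^{-2}$. We do not claim that this schedule is economical.
\end{remark}

\begin{remark}
\label{rem:gap}
The argument in \cite[Appendix~A]{rainforth2016} infers from the strong law that some
sample size puts an average within $1/M$ of its mean with probability one. No
deterministic sample size need do so. If $y$ is uniform on $\{-1,1\}$ and $f(y,w)=y$,
then $I=0$, but for every $N$ the average has absolute value $1$ with probability
$2^{1-N}$. Our proof asks only that the error be small in expectation.
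\end{remark}

With second moments, the same decomposition gives the rate in
\cite[Theorem~2]{rainforth2016}. Write $\norm{W}_2=(\E|W|^2)^{1/2}$ and
\[
\varsigma_0=\norm{f(y_1,\gamma(y_1))-I}_2,
\qquad
\varsigma_1=\norm{\phi(y_1,z_{1,1})-\gamma(y_1)}_2 .
\]

\begin{theorem}
\label{the:rate}
Let $f$ be $K$-Lipschitz in its second argument, and let $f(y_1,\gamma(y_1))$ and
$\phi(y_1,z_{1,1})$ be square integrable. Then, for all $N,M\ge1$,
\[
\E|I_{N,M}-I|^2
\le\frac{\varsigma_0^2}{N}+\frac{2K\varsigma_0\varsigma_1}{N\sqrt M}
+\frac{K^2\varsigma_1^2}{M}
=O\!\left(\frac1N+\frac1M\right).
\]
\end{theorem}

The original proof of this rate is already elementary, so the gain here is modest. We use
the standard bias--variance identity once at each level. The result is the explicit bound
\cite[Eq.~(7)]{rainforth2018} without its term $4K^2\varsigma_1^2/(NM)$.

\section{The Bias of General-Purpose Schemes}
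\label{sec:bias}

The remaining result, \cite[Theorem~3]{rainforth2016}, concerns arbitrary inner and outer
estimators when $\gamma$ cannot be calculated exactly. Its proof there interprets this
hypothesis as saying that the inner estimate has nonzero variance. We need only that the
estimate is wrong with positive probability.

\begin{theorem}
\label{the:bias}
No inner estimator $\mathcal I$ and outer estimator $\mathcal J$ have all of the following
properties, where $y\sim p(y)$ and $I(f)=\E[f(y,\gamma(y))]$:
\begin{enumerate}
\item $\mathcal I$ returns estimates $\hg_y\in\Phi$ with $\Prob(\hg_y\ne\gamma(y))>0$;
\item from samples $\hat\zeta=\{(y_i,\hg_{y_i})\}_{i\le n}$, $\mathcal J$ returns
$\psi(\hat\zeta,f)$ with $\E[\psi(\hat\zeta,f)]=I(f)$ for every integrable real-valued $f$;
\item $\E[f(y,\hg_y)]-\E[\psi(\hat\zeta,f)]\ge0$ for every such $f$.
\end{enumerate}
The same holds with $\le0$ in the third property.
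\end{theorem}

\begin{remark}
The idea of testing both signs of a function that vanishes on the graph of $\gamma$ is
that of \cite{rainforth2016}. We only replace their squared distance by an indicator,
which is automatically integrable.
\end{remark}

\section{Conclusions}

Once NMC is centred at its own mean, its almost sure consistency follows from a truncation
bound and the convergence of $\sum M^{-2}$. This proves the theorem of
\cite{rainforth2016} under its original hypothesis, with one deterministic schedule and
with probability one.

\appendix

\section{Proof of Almost Sure Convergence (Theorem~\ref{the:as})}
\label{app:as}

\begin{proof}
Discard the finitely many $M$ with $\E[(\epsilon_M)_1]=\infty$, setting $\tau(M)=1$ for
them. For each remaining $M$, the summands $X_n=f(y_n,(\hg_M)_n)$ are i.i.d.\ and
integrable, since $|X_1|\le|f(y_1,\gamma(y_1))|+(\epsilon_M)_1$. Their mean $\mu_M$
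satisfies $|\mu_M-I|\le\E[(\epsilon_M)_1]$, so $\mu_M\to I$.

Split $X_n=B_n+R_n$, where $B_n=X_n\ind\{|X_n|\le a_M\}$. By integrability we can choose
$a_M>0$ so that $\E|R_1|\le M^{-2}$. The average of the independent variables
$B_n-\E B_n$ has mean square at most $a_M^2/N$, and hence expected norm at most
$a_M/\sqrt N$. The average of the $R_n-\E R_n$ has expected norm at most $2\E|R_1|$, by
the triangle inequality. These two averages add up to $I_{N,M}-\mu_M$, so
\[
\E|I_{N,M}-\mu_M|\le\frac{a_M}{\sqrt N}+\frac{2}{M^2}.
\]
Take any integer $\tau(M)\ge M^4a_M^2$. By monotone convergence,
\[
\E\sum_M|I_{\tau(M),M}-\mu_M|\le\sum_M\frac{3}{M^2}<\infty .
\]
The series on the left is therefore finite almost surely, and its terms tend to zero. As
$\mu_M\to I$, this gives $I_{\tau(M),M}\to I$ almost surely.
\end{proof}

\section{Proof of the Error Bound (Theorem~\ref{the:rate})}
\label{app:rate}

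\begin{proof}
For i.i.d.\ square integrable $W_1,\dots,W_k$ and a constant $c$, expanding the square
gives
\begin{equation}
\label{eq:bv}
\E\Big|\frac1k\sum_{i=1}^kW_i-c\Big|^2
=\frac1k\,\E|W_1-c|^2+\Big(1-\frac1k\Big)|\E W_1-c|^2 .
\end{equation}
Apply this to the inner average, conditionally on $y_1$ and with $c=\gamma(y_1)$. The last
term vanishes, and averaging over $y_1$ gives
$\norm{(\hg_M)_1-\gamma(y_1)}_2=\varsigma_1/\sqrt M$. Thus $X_1=f(y_1,(\hg_M)_1)$ lies
within $d=K\varsigma_1/\sqrt M$ of $f(y_1,\gamma(y_1))$ in $L^2$, so that
$\norm{X_1-I}_2\le\varsigma_0+d$ and $|\E X_1-I|\le d$. Now \eqref{eq:bv} for the outer
average, with $c=I$, yields
\[
\E|I_{N,M}-I|^2\le\frac{(\varsigma_0+d)^2}{N}+\Big(1-\frac1N\Big)d^2
=\frac{\varsigma_0^2}{N}+\frac{2\varsigma_0d}{N}+d^2 . \qedhere
\]
\end{proof}

\section{Proof of Bias (Theorem~\ref{the:bias})}
\label{app:bias}

\begin{proof}
Take $f(y,w)=-\ind\{w\ne\gamma(y)\}$. Then $I(f)=0$, so the first two properties make the
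difference in the third equal to $-\Prob(\hg_y\ne\gamma(y))<0$, a contradiction. For the
reversed inequality, use $-f$.
\end{proof}

\end{document}
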